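# Pair-Matching with Limited Matches: The Exact Threshold for Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pair-matching algorithm queries pairs of individuals one after another, looking for edges of a hidden stochastic block model. We study the case where matches are rare and only the first $b$ matches of each individual have value. For two communities with connection probabilities $p>q$, set $\theta=(p-q)/(p+q)$. We prove that an adaptive strategy can outperform blind pairing by a constant factor if and only if $(b-1)\theta^2>1$. This is the Kesten–Stigum threshold of the $b$-regular tree. The impossibility result includes the critical point and holds for every horizon, population size and computational budget. Above the threshold, a polynomial-time strategy succeeds. We also find a phase where learning is useless in every block model with equal expected degrees; this phase always contains $b=1$. Finally, when each individual may be queried at most $B$ times, we locate the transition for sparse, weak signals at $B(p-q)^2/(p+q)=2$.

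## 1. Introduction

### 1.1 Motivation

A service that introduces people to one another can use past outcomes to improve later introductions. But its users want only a few partners. The successes that tell the service about a user also end that user's need for it. It is therefore unclear whether the service can ever profit from what it learns.

### 1.2 Problem

Giraud, Issartel, Lehéricy and Lerasle [1] introduced pair-matching in a two-community stochastic block model (SBM). They determined the optimal regret up to constants, for a horizon $T$ and at most $B$ queries per node. With $s=(p-q)^2/(p+q)$, the regret becomes sublinear once $B\wedge\sqrt T\gg1/s$. They relate this change to the Kesten–Stigum threshold by a heuristic argument.

They leave open the versions where first discoveries matter, such as the search for a life partner. If each individual needs a bounded number of matches, the relevant scale is $B\asymp1/s$. There, bounds up to constants cannot distinguish the best strategy from blind pairing.

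We call a match *rewarded* if it is among the first $b$ matches of both partners. The question is whether any strategy finds rewarded matches faster than blind pairing.

### 1.3 Contribution

As $p\to0$ with $p/q$ fixed, the answer is positive exactly when
$$
b>1+\Big(\frac{p+q}{p-q}\Big)^2
$$
(Theorem 2). For example, when $p=2q$, learning is worthless with ten matches per person and useful with eleven. The negative statement holds even if satisfied individuals remain available for further queries.

The main difficulty is that the strategy builds the observed graph itself. It can keep lucky individuals, discard others, choose which components to join, and select individuals through their failures. Its graph need not resemble a random graph, and the labels along it need not follow a broadcast process. Our proof uses a potential function that pays, query by query, for any advantage over blind pairing.

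The same proof applies to any number of communities (Theorem 3). It also gives the exact constant in the transition of [1] with respect to $B$, for sparse and weak signals (Corollary 4).

### 1.4 Related literature

On trees, the Kesten–Stigum condition [2] is sharp for the symmetric binary channel [3, 4]. Its sharpness for the fully observed two-community SBM was predicted in [5] and proved in [6, 7, 8]; see also [9]. The information-percolation bounds of [10, 11] cover general observation graphs fixed in advance. We borrow two ideas from these works: revealing the labels outside a ball to prove impossibility [6], and aggregating labels along non-backtracking walks.

Adaptive sampling is treated by Yun and Proutière [12], whose goal is to classify almost all nodes. In a neighbourhood-query model, Basu et al. [13] show that adaptivity can improve on the exact-recovery threshold of uniform querying. So thresholds for fixed designs do not automatically apply to adaptive ones. Removing nodes after a success is standard in query-commit matching [14], where the benchmark is a maximum matching.

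### 1.5 Organization and notation

Section 2 defines the model, and Section 3 treats $b=1$. Section 4 contains the main results and the algorithm, and Section 5 discusses their scope. The main proofs are in the appendices.

For a probability $\nu$ on a finite set, $\nu(f)$ is the mean of $f$. We write $\operatorname{osc}f=\max f-\min f$, and $\mathrm{TV}$ for total variation distance.

## 2. Setting and Problem Formalization

### 2.1 Regular block models

Nodes $1,\dots,n$ have independent hidden labels $Z_u$ with law $\pi$, of full support on a finite set. Given the labels, pairs $\{u,v\}$ are edges independently, with probabilities $\tau W(Z_u,Z_v)$. The kernel $W$ is symmetric, positive and *regular*:
$$
\sum_y\pi(y)W(x,y)=1\quad\text{for all }x.
$$
Set
$$
w_-=\min W,\qquad \rho=\frac{\max W}{\min W},\qquad \theta=\frac{\rho-1}{\rho+1}.
$$
Then $1/\rho\le w_-\le1$ and $W\le\rho$. We assume $\rho\tau\le1/2$.

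The *two-community model* has uniform labels in $\{\pm1\}$ and $W(x,y)=1+\theta xy$, with $0<\theta<1$. Thus $p=\tau(1+\theta)$, $q=\tau(1-\theta)$ and $s=2\tau\theta^2$. This is the model of [1], with independent labels in place of an exactly balanced partition.

### 2.2 Sequential matching strategies

A strategy $\psi$ queries $T$ distinct pairs, choosing each from the previous answers and its internal randomness. A query is a *match* if the pair is an edge, and a *failure* otherwise. The strategy may know $\pi$, $W$ and $\tau$. Let $\mathcal F_t$ be generated by its internal randomness and the first $t$ answers. A node is *fresh* if it has never been queried.

### 2.3 Objectives of the pair-matcher

Fix an integer $b\ge1$. A node is *open* while it has fewer than $b$ matches. A match is *rewarded* if both ends were open when it was queried. Let $M$ be the total number of matches, and $M_b$ the number of rewarded matches.

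A strategy is *$b$-capped* if it queries only open nodes, in which case $M_b=M$. Blind pairing queries disjoint pairs and achieves $\mathbb EM_b=\tau T$.

With two communities, let $N^{bad}$ count the queried pairs whose labels differ. Its expectation is the sampling regret of [1], and
$$
\mathbb EM=\tau T+\tau\theta\,(T-2\,\mathbb EN^{bad}).\tag{1}
$$

## 3. Warm-up: One Match per Individual

**Proposition 1.** *In any regular block model, every $1$-capped strategy satisfies $\mathbb EM\le\tau T/(1-\rho\tau)$.*

**Proof.** Fix a node $u$, and run the strategy with every answer involving $u$ replaced by a failure. Let $v_1,\dots,v_J$ be the partners offered to $u$. The true run agrees with this one until $u$ is matched.

Condition on the modified run and on all labels except $Z_u$, which still has law $\pi$. Set $\kappa=\tau/(1-\rho\tau)$. By Jensen's inequality and regularity, the probability that the first $k$ offers fail is
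$$
S_k=\sum_x\pi(x)\prod_{l\le k}\big(1-\tau W(x,Z_{v_l})\big)\ge e^{-\kappa k}.
$$
Hence $u$ is matched with probability
$$
1-S_J\le1-e^{-\kappa J}\le\kappa\sum_{k=0}^{J-1}S_k.
$$
The last sum is the expected number of queries involving $u$. Summing over $u$ gives $2\,\mathbb EM\le2\kappa T$. ∎

Thus failures alone carry no profitable information. For $b\ge2$, successes also inform later choices, and this argument no longer applies.

## 4. Pair-Matching with $b$ Matches per Individual

### 4.1 Main results

**Theorem 2.** *Consider the two-community model.*

*(i) If $(b-1)\theta^2\le1$, then for all $n$, $T$ and every strategy,*
$$
\mathbb EM_b\le\Big(1+C\,\frac{\log(2b)}{\log(1/\tau)}\Big)\tau T,\tag{2}
$$
*where $C$ depends only on an upper bound for $\rho$.*

*(ii) If $(b-1)\theta^2>1$, there are $c,\tau_0>0$, depending only on $b$ and $\theta$, with the following property. For $\tau\le\tau_0$, $T\ge\tau^{-8}$ and $n\ge2T$, the polynomial-time, $b$-capped strategy of Section 4.2 satisfies*
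$$
\mathbb EM_b\ge(1+c)\tau T.
$$

By (1), at or below the threshold every $b$-capped strategy has sampling regret at least $(1/2-o(1))T$ as $\tau\to0$. Above it, the regret can be at most $(1/2-c')T$ for some $c'>0$.

**Theorem 3.** *Inequality (2) holds for every strategy in every regular block model with $8(b-1)(\rho-1)^2\le1$. The constant does not depend on $\pi$ or on the number of communities.*

The next result concerns the constraint of [1], where all matches count.

**Corollary 4.** *In the two-community model, allow at most $B$ queries per node. Let $\tau,\theta\to0$ with $\theta\log(1/\tau)/\log(1/\theta)\to\infty$ and $sB\to\beta\in(0,\infty)$.*

- *If $\beta<2$, every strategy has $\mathbb EN^{bad}\ge(1/2-o(1))T$, uniformly in $n$ and $T$.*
- *If $\beta>2$, $T/B^2\to\infty$ and $n\ge2T$, some strategy eventually has $\mathbb EN^{bad}\le(1/2-c)T$, with $c=c(\beta)>0$.*

Theorem 2(i) and Theorem 3 are proved in Appendix A, Theorem 2(ii) in Appendix B, and Corollary 4 in Appendix C.

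Here is the informal idea behind Theorem 2(i). Let $m_u$ be a local posterior mean of $Z_u$, and let $k_u$ be the number of matches that $u$ still needs. The sum $\sum_uk_um_u^2$ measures the knowledge that can still be used. A match spends one slot of each partner, worth $m^2$. It passes a fraction $\theta^2$ of this amount to each of at most $b-1$ slots on the other side. A slot that is already used relays its share to $b-1$ further slots, with another factor $\theta^2$. When $(b-1)\theta^2\le1$, the potential therefore does not grow on its own. Moreover, a query with a better than average chance of success lowers it in proportion to that advantage.

### 4.2 Algorithm

Assume $(b-1)\theta^2>1$, so that $b\ge3$. Lemma 9 provides a finite simple graph $\mathsf G$ with two vertices $\mathsf{in},\mathsf{out}$ of degree $b-1$ and all other degrees equal to $b$. It also provides an odd number $D$ of distinct non-backtracking walks from $\mathsf{out}$ to $\mathsf{in}$, of a common length $L$, with
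$$
\theta^{L+1}\sqrt{D/3}\ge10.\tag{3}
$$
Each vertex of $\mathsf G$ carries a *cell* of $N=2\lceil\tau^{-6}\rceil$ nodes. Set $J=2\lceil\log_2N\rceil$. The constant $\varepsilon>0$ is fixed in Section B.3.

> **Function** $\texttt{LINK}(\mathcal A,\mathcal B)$, for two cells.
>
> Take $N-\lceil N^{3/4}\rceil$ nodes of $\mathcal A$, in uniformly random order. Each one queries the nodes of $\mathcal B$ not yet matched in this call, in a new random order, and stops at its first match. These matches are called *links*.

> **One run of the algorithm**
>
> Fill the cell of $\mathsf{in}$ with fresh nodes carrying independent uniform signs $\sigma_u$. Then perform $J$ rounds of the following steps.
>
> **Step 1: linking.** Flip as few signs as possible to make their sum zero, and shuffle the cell of $\mathsf{in}$ uniformly. Fill the other cells with fresh nodes. Run $\texttt{LINK}$ along every edge of $\mathsf G$.
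>
> **Step 2: estimating.** From each node $o$ of the cell of $\mathsf{out}$, follow the $D$ walks through the links. Let $\hat\sigma_o$ be the majority of the $D$ signs reached, or a uniform sign if a link is missing. Split this cell into two fixed halves $O'$ and $O''$.
>
> **Step 3: exploiting.** Let $P=\{o\in O'':\hat\sigma_o=1\}$. If $|P|\ge N/8$, query uniformly random new pairs in $P$, removing matched nodes. Stop after $\lfloor\varepsilon N\rfloor$ matches or $\lfloor\varepsilon N/\tau\rfloor$ queries.
>
> **Step 4: transmitting.** Each $o\in O'$ queries fresh nodes until its first match, and gives its partner the sign $\hat\sigma_o$. These partners, together with $N/2$ fresh nodes carrying uniform signs, form the next cell of $\mathsf{in}$.

The strategy performs independent runs until $T$ queries have been made. It is $b$-capped by construction. A node need only be drawn when it is first queried, so $2T$ nodes suffice.

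The initial signs have a chance correlation of order $N^{-1/2}$ with the labels. With constant probability, successive rounds double this correlation until it is of constant order. Step 3 then makes a profit, while the other steps find matches at essentially the blind rate.

## 5. Discussion

At fixed $\theta$, a limit on the horizon alone gives no analogous threshold at the scale $T\asymp1/s^2$. Let $T=t/\tau^2$ with any fixed $t>0$, and query one node against $T/2$ fresh nodes. This yields about $t/(2\tau)$ partners. They form a number of pairs of order $T$, each of which is an edge with probability $\tau(1+\theta^3)$. The total number of matches thus beats blind pairing by a constant factor. Theorem 2 shows that below the threshold such a gain never exceeds, to first order, the number of unrewarded matches.

Two questions remain open. We do not determine the optimal gain above the threshold. For three or more communities, Theorem 3 gives a sufficient condition for learning to be useless, but not the exact threshold.

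## Appendix A. Proof of Theorem 2(i) and Theorem 3

We call the settings of the two theorems Case I and Case II. In both, $(b-1)\theta^2\le1$.

Fix an integer $R\ge1$. The letter $\Lambda$ denotes a quantity at most $(2b)^{CR}$, where $C$ depends only on an upper bound for $\rho$ and may change between lines. We prove
$$
\mathbb EM_b\le(1+2/R+\Lambda\tau)\,\tau T.\tag{4}
$$
Since $\mathbb EM\le\rho\tau T$, we may assume that $\Lambda\tau$ is small. Taking $R=\lfloor c\log(1/\tau)/\log(2b)\rfloor$ with $c$ small gives (2). If this integer is zero, (2) follows from $\mathbb EM\le\rho\tau T$.

### A.1 Local posteriors

Let $H_t$ be the graph of rewarded matches at time $t$. Its degrees are at most $b$. Write $d(u,v)$ for its distance and $V_r(u)$ for the closed ball of radius $r$, with $V_{-1}(u)=\emptyset$.

The queries depend on the labels only through past answers. So the posterior of the labels given $\mathcal F_t$ is proportional to
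$$
\prod_v\pi(z_v)\prod_{\text{matches }uv}W(z_u,z_v)\prod_{\text{failures }uv}\big(1-\tau W(z_u,z_v)\big).\tag{5}
$$

For an $\mathcal F_t$-measurable set $S$, define a law $\nu^S$ on $z_S$ as follows. In (5), set $z_v=Z_v$ for $v\notin S$, delete the factors of pairs inside $S$ that are not edges of $H_t$, and normalize. Let $\nu_u^r$ be the marginal at $u$ of $\nu^{V_r(u)}$, and let $\nu_u^{-1}=\delta_{Z_u}$.

Call $S$ a *tree set* if it is empty, or if the matches inside $S$ are all rewarded and form a spanning tree of $S$.

**Lemma 5.** *Let $S,S'$ be disjoint $\mathcal F_t$-measurable tree sets of size at most $\Lambda$, with no match between them. Define $\tilde\nu^S,\tilde\nu^{S'}$ by also deleting the failures between $S$ and $S'$. Let $\mathcal G$ be generated by $\mathcal F_t$ and the labels outside $S\cup S'$.*

*(a) The laws $\tilde\nu^S,\tilde\nu^{S'}$ are $\mathcal G$-measurable and within a factor $1+O(\Lambda\tau)$ of $\nu^S,\nu^{S'}$. The law of $(Z_S,Z_{S'})$ given $\mathcal G$ is within such a factor of $\tilde\nu^S\otimes\tilde\nu^{S'}$.*

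*(b) For $u,v\in S$ and any $f$, the function $z\mapsto\tilde\nu^S\big(f(z_v)\mid z_u=z\big)$ has oscillation at most $\theta^{d(u,v)}\operatorname{osc}f$.*

**Proof.** In (a), each comparison deletes at most $\Lambda$ factors lying in $[1-\rho\tau,1]$.

For (b), the labels along the tree path form a Markov chain. Its kernels have the form $K(x,y)\propto W(x,y)h(y)$. The likelihood ratio of two rows has mean one and lies in an interval $[l,\rho^2l]$. By convexity, their total variation distance is at most
$$
\frac{(1-l)(\rho^2l-1)}{(\rho^2-1)l}\le\frac{\rho-1}{\rho+1}=\theta.
$$
(If $\rho=1$, the rows are equal.) Each step therefore contracts oscillations by $\theta$. ∎

### A.2 Exceptional queries

Call a path or cycle of matches *short* if it has at most $4R+1$ edges, of which at most one is unrewarded. A query $\{i,j\}$ is *exceptional* if, just before it is made, one of the following holds:

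1. a short path joins $i$ and $j$;
2. both nodes are open, and a short cycle meets $V_{2R}(i)\cup V_{2R}(j)$.

Other queries are *ordinary*.

**Lemma 6.** *The expected number of exceptional queries is at most $\Lambda\tau T$.*

**Proof.** The ends of a short path lie within $H_T$-distance $4R$ of the two ends of some match. Since no pair is queried twice, there are at most $\Lambda M$ queries of type 1. In expectation they number at most $\Lambda\tau T$ and produce at most $\Lambda\tau^2T$ matches.

The last edge discovered in a short cycle is a match of type 1. A match of type 2 is thus an edge of $H_T$ within distance $6R$ of an end of a match of type 1. Their expected number is at most $\Lambda\tau^2T$. Every query succeeds with conditional probability at least $\tau/\rho$, so the expected number of queries of type 2 is at most $\Lambda\tau T$. ∎

Define the *weight* $k_u$ to be $0$ if a short cycle meets $V_R(u)$. Otherwise, let it be the positive part of $b$ minus the number of matches of $u$. Weights never increase. If $k_u>0$, then $V_r(u)$ is a tree set for every $r\le R$: any match outside a breadth-first tree of the ball would close a short cycle.

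**Lemma 7.** *For every node $i$, $\ \sum_uk_u\theta^{2d(u,i)}\le b$.*

**Proof.** Let $n_d$ be the number of nodes at distance $d$ from $i$. We have $k_u\le b-\deg_{H_t}u$. Hence $k_i\le b-n_1$, and the total weight at distance $d\ge1$ is at most $(b-1)n_d-n_{d+1}$. The sum is therefore at most
$$
b+\sum_{d\ge1}n_d\,\theta^{2d-2}\big((b-1)\theta^2-1\big)\le b.\qquad∎
$$

### A.3 The potential

For $0\le r<R$, set
$$
\Psi_r=\sum_uk_u\Phi(\nu_u^r),
$$
with $\Phi$ chosen below. For a positive function $g$, let $\nu^g$ be the law proportional to $\nu g$. Define
$$
\Phi'(\nu)[g]=\frac{d}{dx}\Phi(\nu^{1+xg})\Big|_{x=0},\qquad
\Gamma(\nu,g)=\nu(g)\big(\Phi(\nu^g)-\Phi(\nu)\big)-\Phi'(\nu)[g].
$$

**Case I.** Take $\Phi(\nu)=m(\nu)^2$, where $m(\nu)$ is the mean of $\nu$. Set $\gamma=4$ and $\eta=\theta^2$. Since $m(\nu^g)-m(\nu)=\operatorname{Cov}_\nu(z,g)/\nu(g)$,
$$
\Phi'(\nu)[g]=2m(\nu)\operatorname{Cov}_\nu(z,g),\qquad
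\Gamma(\nu,g)=\frac{\operatorname{Cov}_\nu(z,g)^2}{\nu(g)}.\tag{6}
$$

**Case II.** Take $\Phi(\nu)=\pi(\log(\pi/\nu))$. Set $\gamma=2$ and $\eta=2(\rho-1)^2$. With $y=g/\nu(g)$, the inequality $\log y\ge1-1/y$ gives
$$
\Phi'(\nu)[g]=\nu(g)-\pi(g),\qquad
\Gamma(\nu,g)=\nu(g)\,\pi(y-1-\log y)\le\frac{(\operatorname{osc}g)^2}{\min g}.\tag{7}
$$

In both cases $(b-1)\eta\le1$, $\Psi_r\ge0$, and $\Psi_r=0$ at time zero. Also, $|\Phi(\nu')-\Phi(\nu)|\le C\max|\log(\nu'/\nu)|$.

Let $\{i,j\}$ be the query made after time $t$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$, and $\Delta$ for the change caused by this query.

For any query,
$$
\mathbb E_t\,\Delta\Psi_r\le\Lambda\tau.\tag{8}
$$
Indeed, at most $\Lambda$ marginals change. A failure changes each by a factor $1+O(\tau)$. A match has probability at most $\rho\tau$ and changes each by a factor $e^{O(\Lambda)}$. To see this, note that $\nu_u^r$ is a product of three terms: $\pi$; the factors joining $u$ to nodes outside its ball, of which at most $\Lambda$ change; and a function whose values have ratio at most $\rho^b$.

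### A.4 Ordinary queries

For $\ell\ge-1$, define
$$
Q_i^\ell=\begin{cases}
m(\nu_i^\ell)^2\big(1-\theta Z_j\,m(\nu_i^\ell)\big)&\text{in Case I},\\[2pt]
2w_-\mathrm{TV}(\nu_i^\ell,\pi)^2&\text{in Case II}.
\end{cases}
$$
Define $Q_j^\ell$ symmetrically. These variables lie in $[0,2]$.

**Lemma 8.** *Suppose that $\{i,j\}$ is ordinary, and let $0\le r<R$.*

*(a) If both nodes are open, there are $\mathcal F_t$-measurable numbers $\omega_{i,d},\omega_{j,d}\ge0$, not depending on $r$, with $\sum_d\omega_{i,d}\le1$ and $\sum_d\omega_{j,d}\le1$, such that*
$$
\mathbb E_t\Delta\Psi_r\le\tau\,\mathbb E_t\Big[-\gamma\big(W(Z_i,Z_j)-1\big)-Q_i^r-Q_j^r+\sum_{d=0}^r\big(\omega_{i,d}Q_j^{r-d-1}+\omega_{j,d}Q_i^{r-d-1}\big)\Big]+\Lambda\tau^2.
$$

*(b) Otherwise, $\mathbb E_t\Delta\Psi_r\le\gamma\tau+\Lambda\tau^2$.*

**Proof.** Only nodes within distance $r$ of $i$ or $j$ have their marginal changed, and no node is that close to both.

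*Step 1: the change of one marginal.* Let $k_u>0$ and $d=d(u,i)\le r$. Set $\ell=r-d-1$ in (a) and $\ell=-1$ in (b). Lemma 5 applies to $S=V_r(u)$ and $S'=V_\ell(j)$.

Let $\tilde\nu_u$ and $\tilde\nu_j$ be the marginals of $\tilde\nu^S$ and $\tilde\nu^{S'}$, with $\tilde\nu_j=\delta_{Z_j}$ if $S'$ is empty. Put
$$
w(x)=\sum_yW(x,y)\tilde\nu_j(y),\qquad g(z)=\tilde\nu^S\big(w(z_i)\mid z_u=z\big).
$$

Given $\mathcal G$, a match has probability $\tau\tilde\nu_u(g)+O(\Lambda\tau^2)$. After it, the ball of $u$ is $S\cup S'$ and its marginal is $\tilde\nu_u^{\,g}$.

A failure instead multiplies $\nu^S$ by $1-\tau W(z_i,Z_j)$. This changes $\Phi(\nu_u^r)$ by
$$
-\tau\,\Phi'(\tilde\nu_u)\big[\tilde\nu^S(W(z_i,Z_j)\mid z_u=\cdot\,)\big]+O(\Lambda\tau^2).
$$
By linearity and Lemma 5(a), the mean of this expression given $\mathcal G$ is $-\tau\Phi'(\tilde\nu_u)[g]+O(\Lambda\tau^2)$. A failure has probability $1-O(\tau)$ whatever the labels. Hence
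$$
\mathbb E_t\,\Delta\Phi(\nu_u^r)=\tau\,\mathbb E_t\,\Gamma(\tilde\nu_u,g)+O(\Lambda\tau^2).\tag{9}
$$

*Step 2: the information received.* We claim that
$$
\mathbb E_t\,\Gamma(\tilde\nu_u,g)\le\eta\,\theta^{2d}\,\mathbb E_tQ_j^\ell+\Lambda\tau.\tag{10}
$$

In Case I, let $a=\tilde\nu^S(z_i)$ and $c=m(\tilde\nu_j)$. Then $w(x)=1+\theta cx$. Lemma 5(b), conditioning on $z_i$, gives $|\operatorname{Cov}_{\tilde\nu^S}(z_u,z_i)|\le\theta^d(1-a^2)$. By (6) and $1-a^2\le1-\theta^2a^2c^2$,
$$
\Gamma(\tilde\nu_u,g)\le\theta^{2d+2}\,\frac{c^2(1-a^2)^2}{1+\theta ac}\le\theta^{2d+2}c^2(1-a^2)(1-\theta ac).\tag{11}
$$
Drop the factor $1-a^2$. The remaining expression is affine in $a$, and $c$ is $\mathcal G$-measurable. Since $a=\mathbb E[Z_i\mid\mathcal G]+O(\Lambda\tau)$, we may replace $a$ by $Z_i$ in expectation. This proves (10).

In Case II, regularity gives $|w(x)-1|\le(\rho-1)w_-\mathrm{TV}(\tilde\nu_j,\pi)$. By Lemma 5(b),
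$$
\operatorname{osc}g\le2\theta^d(\rho-1)w_-\mathrm{TV}(\tilde\nu_j,\pi).
$$
As $g\ge w_-$, (10) follows from (7).

*Step 3: the slots spent.* Suppose both nodes are open, so $k_i,k_j\ge1$. Let $k'_u=k_u-\mathbf 1_{u\in\{i,j\}}$. Then
$$
\Delta\Psi_r\le\sum_uk'_u\,\Delta\Phi(\nu_u^r)+\sum_{v\in\{i,j\}}\Big(\mathbf 1_{\rm failure}\,\Delta\Phi(\nu_v^r)-\mathbf 1_{\rm match}\,\Phi(\nu_v^r)\Big).\tag{12}
$$
The term $v=i$ has expectation $-\tau\,\mathbb E_tU_i+O(\tau^2)$, where
$$
U_i=W(Z_i,Z_j)\,\Phi(\nu_i^r)+\Phi'(\nu_i^r)[W(\cdot,Z_j)].
$$
We claim that
$$
\mathbb E_tU_i\ge\mathbb E_t\Big[\frac\gamma2\big(W(Z_i,Z_j)-1\big)+Q_i^r\Big]-\Lambda\tau.\tag{13}
$$
Condition on the labels outside $V_r(i)$, which include $Z_j$. The law of $Z_i$ is then $\nu_i^r$, up to $O(\Lambda\tau)$.

In Case I, with $m=m(\nu_i^r)$,
$$
U_i=(1+\theta Z_iZ_j)m^2+2\theta Z_jm(1-m^2).
$$
Its conditional mean is $2\theta Z_jm+m^2(1-\theta Z_jm)+O(\Lambda\tau)$, which gives (13).

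In Case II, the first term of $U_i$ is at least $Q_i^r$, by Pinsker's inequality. The second equals $\nu_i^r(W(\cdot,Z_j))-1$, by regularity. This gives (13) again.

Now set
$$
\omega_{i,d}=\eta\,\theta^{2d}\sum_{u:\,d(u,i)=d}k'_u,
$$
and likewise for $j$. By Lemma 7, $\sum_d\omega_{i,d}\le\eta(b-1)\le1$. Inserting (9), (10) and (13) into (12) proves (a).

*Step 4: queries that cannot be rewarded.* Since weights never increase, $\Delta\Psi_r\le\sum_uk_u\Delta\Phi(\nu_u^r)$.

In Case I, apply (11) with $c=Z_j$. For $u$ on the side of $i$, it gives $\mathbb E_t\Gamma\le\theta^{2d+2}\phi_u$, where
$$
\phi_u=\mathbb E_t\big[(1-a^2)(1-\theta aZ_j)\big]\in[0,2].
$$
For $u'$ of positive weight on the side of $j$, define $\phi_{u'}$ symmetrically, with $a'$ the mean of $z_j$ under $\nu^{V_r(u')}$. No short path joins $i$ and $j$, so Lemma 5 applies to $V_r(u)$ and $V_r(u')$. It yields
$$
\phi_u+\phi_{u'}\le\mathbb E_t\big[(2-a^2-a'^2)(1-\theta aa')\big]+\Lambda\tau\le2+\Lambda\tau,
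$$
because $2-a^2-a'^2\le2(1-|aa'|)$. On each side, Lemma 7 gives $\sum k_u\theta^{2d+2}\le b\theta^2\le2$. Therefore
$$
\mathbb E_t\Delta\Psi_r\le2\tau\big(\max_u\phi_u+\max_{u'}\phi_{u'}\big)+\Lambda\tau^2\le4\tau+\Lambda\tau^2,
$$
where an empty maximum is zero.

In Case II with $b\ge2$, (9), (10) and Lemma 7 give the bound $4b\eta\tau+\Lambda\tau^2$. By assumption, $4b\eta\le16(b-1)(\rho-1)^2\le2$.

In Case II with $b=1$, nodes of positive weight are isolated in $H_t$. At most one of them is affected, say $i$. Its contribution is $-\tau\mathbb E_tU_i+O(\tau^2)$, and $U_i\ge-1$ by (7). This proves (b). ∎

### A.5 Conclusion

Let $\Psi=(\gamma R)^{-1}\sum_{r=0}^{R-1}\Psi_r$. Summing over the radius cancels the terms $Q$ in Lemma 8(a), since
$$
\sum_{r=0}^{R-1}\sum_{d=0}^r\omega_{i,d}\,Q_j^{r-d-1}\le\sum_{\ell=-1}^{R-1}Q_j^\ell\le2+\sum_{r=0}^{R-1}Q_j^r.
$$

Let $Y$ indicate that the query is a rewarded match. Then $\mathbb E_tY=\tau\mathbb E_tW(Z_i,Z_j)$ if both nodes are open, and $Y=0$ otherwise. Lemma 8 and (8) give, for every query,
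$$
\mathbb E_t[\,Y-\tau+\Delta\Psi\,]\le\frac{2\tau}R+\Lambda\tau^2+\Lambda\tau\,\mathbf 1_{\rm exceptional}.
$$
Sum over the $T$ queries. The potential starts at zero and is nonnegative, so Lemma 6 yields (4). ∎

## Appendix B. Proof of Theorem 2(ii)

In this appendix, constants depend only on $b$ and $\theta$, and $\tau\to0$.

### B.1 The base graph

**Lemma 9.** *A graph $\mathsf G$ and walks satisfying (3) exist.*

**Proof.** Take a connected simple $b$-regular graph on $v$ vertices. Delete an edge lying on a cycle, and call its ends $\mathsf{in}$ and $\mathsf{out}$.

We use the entropy argument of [15]. The non-backtracking random walk preserves the uniform law on directed edges. Its entropy per step is at least $(1-2/v)\log(b-1)$. So there are at least $\lambda^{l-1}$ non-backtracking walks of length $l$, where $\lambda=(b-1)^{1-2/v}$. Fix $v$ large enough that $\lambda\theta^2>1$.

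The graph is connected, has minimum degree at least two, and is not a cycle. Its non-backtracking walk is therefore irreducible. Each walk can thus be extended, by a bounded number of steps at each end, to run from $\mathsf{out}$ to $\mathsf{in}$.

A fraction of the walks, bounded below uniformly in $l$, share the same two extension lengths. This gives $D\ge c\lambda^L$ distinct walks of a common length $L\ge l$. Take $l$ large, and discard one walk if needed to make $D$ odd. ∎

### B.2 Control of $\texttt{LINK}$

**Lemma 10.** *Run $\texttt{LINK}$ on two cells with independent uniform labels. Let $N_{xy}$ count the links from label $x$ to label $y$. The expected number of queries is at most $(N+O(N^{3/4}))/\tau$, and*
$$
\mathbb E\big|N_{xy}-N(1+\theta xy)/4\big|=O(N^{3/4}).
$$

**Proof.** Consider the turn of the $k$-th node $u$ of $\mathcal A$. Its label is independent of the past of the call and of the labels in $\mathcal B$. The remaining pool in $\mathcal B$ has size at least $j_k=N-k+1\ge N^{3/4}$. Let $\Sigma$ and $m$ be the sum and the mean of its labels.

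Couple the scan with one that samples with replacement and draws independent answers. The two differ only if a node is drawn twice before the first success. This has probability at most $\epsilon_k=O(\tau^{-2}/j_k)=O(N^{1/3}/j_k)$.

With replacement, the partner has label $y$ with probability
$$
\frac{(1+my)(1+\theta Z_uy)}{2(1+\theta Z_um)}.\tag{14}
$$
Averaged over $Z_u$, its mean label is $m(1-\theta^2)/(1-\theta^2m^2)$, which has the sign of $\Sigma$. The next value of $\Sigma^2$ therefore has conditional mean at most
$$
\Sigma^2+1+4\epsilon_k|\Sigma|\le(1+4\epsilon_k^2)\Sigma^2+2.
$$
Since $\sum_k\epsilon_k^2=O(1)$, we get $\mathbb E\Sigma^2=O(N)$ and $\mathbb E|m|=O(N^{-1/4})$ at every turn.

By (14), a turn creates a link of type $(x,y)$ with conditional probability $(1+\theta xy)/4+O(|m|+\epsilon_k)$. The martingale fluctuations are $O(\sqrt N)$, which proves the bound on $N_{xy}$.

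By Maclaurin's inequality, a given number of initial failures is no more likely without replacement than with it. So a turn uses at most $1/(\tau(1-\theta|m|))$ queries in conditional expectation. Summing over the turns completes the proof. ∎

### B.3 One round

Merge the common initial segments of the $D$ walks to form a rooted tree with $D$ leaves at depth $L$. Give the root a uniform label $X_0$, and let each child agree with its parent with probability $(1+\theta)/2$. Let $X_1,\dots,X_D$ be the leaf labels. With independent signs $\xi_k$ of mean $\mu$, set
$$
f(\mu)=\mathbb E\big[X_0\operatorname{Maj}(X_1\xi_1,\dots,X_D\xi_D)\big].
$$

This is an odd polynomial. The linear Fourier coefficients of majority sum to $\mathbb E|S_D|$, where $S_D$ is a sum of $D$ uniform signs. Hölder's inequality gives $\mathbb E|S_D|\ge\sqrt{D/3}$. Hence
$$
f'(0)=\theta^L\,\mathbb E|S_D|\ge10/\theta.
$$

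Also, $f>0$ on $(0,1]$. To see this, let each edge copy its parent's label with probability $\theta$, and otherwise draw a uniform one. Represent the leaf noise in the same way, with probability $\mu$. Given these choices, the majority is nondecreasing in $X_0$. It equals $X_0$ when everything is copied.

Consequently there is $\mu_*\in(0,1/8]$ such that
$$
\tfrac\theta2\,|f(\mu)|\ge4\min(|\mu|,\mu_*)\quad\text{on }[-1,1].\tag{15}
$$
The algorithm uses $\varepsilon=\mu_*/4$.

Let $\mu_h=N^{-1}\sum_u\sigma_uZ_u$ be the overlap in the cell of $\mathsf{in}$ in round $h$, after balancing. Let $\mu_0$ be the initial overlap, before any balancing. For $A\ge4$, define
$$
\mathcal E=\{|\mu_0|\ge AN^{-1/2}\}.
$$
The initial products $\sigma_uZ_u$ are independent of all cell labels and links. Hence so is $\mathcal E$.

**Lemma 11.** *Conditionally on $\mathcal E$, there are variables $\delta_h,e_h\ge0$ of means $O(N^{-1/8})$ and $O(N^{-1/2})$ such that, for $O\in\{O',O''\}$, each of*
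$$
\Big|\frac2N\sum_{o\in O}\hat\sigma_oZ_o-f(\mu_h)\Big|,\qquad
\Big|\frac2N\sum_{o\in O}\hat\sigma_o\Big|,\qquad
\Big|\mu_{h+1}-\frac\theta2f(\mu_h)\Big|
$$
*is at most $\delta_h|\mu_h|+e_h$. Also, $e_0=|\mu_1-\mu_0|$ has conditional mean $O(N^{-1/2})$. The constants do not depend on $A$ or $h$.*

**Proof.** In each round, the cell labels are independent and uniform. Indeed, the labels in $O'$ are independent and uniform, and each partner found in Step 4 agrees with its sender independently with probability $(1+\theta)/2$. Different calls to $\texttt{LINK}$ use disjoint sets of pairs. Given the labels, they are independent of one another and of the signs.

*Replacing the signs by independent ones.* Condition on $\mathcal E$, on $\mu_h$, and on the labels and links of the round. Because of the shuffle, $\sigma$ is uniform among balanced vectors with overlap $\mu_h$. So within each label class, the correct signs form a uniform subset of a prescribed size.

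Let $\sigma_u^*=Z_u\xi_u$, with independent $\xi_u$ of mean $\mu_h$. Now the two subset sizes are binomial. Their means differ from the prescribed sizes by at most $|\sum_uZ_u|$, the sum being over the cell. Coupling the subsets by inclusion, $\sigma$ and $\sigma^*$ differ in $O(\sqrt N)$ places in expectation.

Each node ends at most $D$ of the walks followed in Step 2. The resulting estimates $\hat\sigma$ and $\hat\sigma^*$ therefore also differ in $O(\sqrt N)$ places in expectation.

Under our conditioning, each $\hat\sigma_o^*$ depends on boundedly many others. The averages of $\hat\sigma_o^*Z_o$ and of $\hat\sigma_o^*$ over $O$ thus have conditional variance $O(1/N)$. Their conditional means are $F(\mu_h)$ and $F_0(\mu_h)$, where $F,F_0$ are odd polynomials of degree at most $D$. Each coefficient is an average over $o$ of a bounded function of the labelled walks from $o$.

*Convergence of the coefficients.* Given the labels and the counts $N_{xy}$, each set of links is a uniform partial matching with those counts. Let $\zeta$ be the largest deviation of the label frequencies from $1/2$ and of the ratios $N_{xy}/N$ from $(1+\theta xy)/4$. By Lemma 10, $\mathbb E\zeta=O(N^{-1/4})$.

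Explore the walks from two distinct roots, one link at a time. Up to an error $O(\zeta+1/N)$, each link exists, reaches a new node, and preserves the label with probability $(1+\theta)/2$. The two labelled trees are therefore within total variation $O(N^{-1/4})$ of two independent copies of the tree defining $f$.

It follows that the coefficients of $F-f$ have second moment $O(N^{-1/4})$. The same holds for $F_0$, whose limit vanishes by symmetry. Neither polynomial has a constant term. This proves the first two bounds.

*Transmission.* Before balancing, Step 4 produces the overlap $\theta N^{-1}\sum_{O'}\hat\sigma_oZ_o$, up to an error of mean absolute value $O(N^{-1/2})$. Balancing changes the overlap by at most $N^{-1}|\sum_u\sigma_u|$. This is at most $N^{-1}|\sum_{O'}\hat\sigma_o|$ plus another such error. Enlarging $\delta_h$ and $e_h$ gives the third bound.

Finally, the initial signs remain independent and uniform given $\mathcal E$. This gives the bound on $e_0$. ∎

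### B.4 Conclusion

Set $y_h=\min(2^{h-2}AN^{-1/2},\mu_*)$. Conditionally on $\mathcal E$, consider the event that $e_0\le AN^{-1/2}/2$, and that $e_h\le y_h$ and $\delta_h\le\mu_*$ for all $1\le h\le J$. By Markov's inequality, it fails with probability at most
$$
C/A+O(JN^{-1/8}).
$$
Fix $A$ so that this is at most $1/2$ for large $N$. By the central limit theorem, $\mathbb P(\mathcal E)\ge2c_0$ for some $c_0>0$.

On this event, $|\mu_1|\ge y_1$. If $|\mu_h|\ge y_h$, then (15) and Lemma 11 give
$$
|\mu_{h+1}|\ge3\min(|\mu_h|,\mu_*)-e_h\ge2y_h\ge y_{h+1}.
$$
Thus, with probability at least $c_0$, we have $|\mu_h|\ge\mu_*$ for all $h\ge J/2$. By (15), this implies $|f(\mu_h)|\ge8\mu_*$.

Call a round *good* if $|P|\ge N/8$ and $|\sum_PZ_o|\ge\mu_*N$. Since
$$
|P|=\tfrac12\sum_{O''}(1+\hat\sigma_o),\qquad\sum_PZ_o=\tfrac12\sum_{O''}(Z_o+\hat\sigma_oZ_o),
$$
Lemma 11 shows that each round $h\ge J/2$ is good with probability at least $c_0-o(1)$.

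Define the *profit* of a step as its number of matches minus $\tau$ times its number of queries.

- Step 1 has expected profit at least $-O(N^{3/4})$, by Lemma 10.
- Step 4 has expected profit zero, since each query involves a fresh node.
- In Step 3 the pool always contains at least $N/16$ nodes, and only $o(N^2)$ of its pairs have been queried. If its mean label is $m$, a query succeeds with conditional probability at least $\tau(1+\theta m^2-o(1))$. The expected profit is therefore always at least $-o(N)$.

In a good round, $|m|\ge\mu_*$ throughout Step 3, since at most $\mu_*N/2$ nodes are removed. Each query succeeds with probability at most $2\tau$, so the step makes at least $cN/\tau$ queries in expectation. Its expected profit is then at least $c'N$.

Let $M_{\rm run}$ and $T_{\rm run}$ count the matches and queries of a run. We have shown that
$$
\mathbb E[M_{\rm run}-\tau T_{\rm run}]\ge cNJ,\qquad\tau\,\mathbb ET_{\rm run}\le CNJ,\qquad M_{\rm run}\le CNJ.
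$$
Apply Wald's identity to the runs up to the one containing query $T$, and subtract the matches of that last run. This gives
$$
\mathbb EM_b\ge(1+c/C)\tau T-CNJ.
$$
For $T\ge\tau^{-8}$, we have $NJ=o(\tau T)$. ∎

## Appendix C. Proof of Corollary 4

**The case $\beta<2$.** Take $b=\lfloor\theta^{-2}\rfloor+1$, so that Theorem 2(i) applies. If node $u$ has $M(u)$ matches, then
$$
M-M_b\le\sum_u(M(u)-b)_+.
$$
Given the past at the first match of $u$, its number of later matches is dominated by $\mathrm{Bin}(B,p)$. This law has mean $(\beta/2+o(1))\theta^{-2}$. At most $2M$ nodes have a match, so Chernoff's bound gives
$$
\mathbb E[M-M_b]\le\tau T\,e^{-c/\theta^2}
$$
for small $\theta$, with $c=c(\beta)>0$. By (2) and the assumption on $\tau$, $\mathbb EM\le(1+o(\theta))\tau T$. Identity (1) concludes.

**The case $\beta>2$.** We use the following result of Deshpande, Abbe and Montanari [16]. Let $G$ be a two-community SBM on $m$ nodes, with independent uniform labels and parameters $p',q'$. Put $\bar p=(p'+q')/2$. If
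$$
m\bar p(1-\bar p)\to\infty\quad\text{and}\quad\frac{m(p'-q')^2}{4\bar p(1-\bar p)}\to\lambda>1,
$$
then $C_{uv}=\mathbb E[Z_uZ_v\mid G]$ satisfies $\liminf\mathbb EC_{uv}^2>0$ for $u\ne v$.

Choose $\epsilon>0$ with $(1-\epsilon)\beta>2$. Take $B$ fresh nodes, and query each of their pairs independently with probability $1-\epsilon$. The graph $G$ of matches satisfies the hypotheses, with $\lambda=(1-\epsilon)\beta/2$. Then query those remaining pairs for which $C_{uv}>0$.

A pair queried in the first phase has $\mathbb EZ_uZ_v=0$. Conditioning on a given pair being omitted changes the law of $(Z,G)$ by $O(\tau)$. In the second phase, each pair therefore contributes
$$
\epsilon\,\mathbb E(C_{uv})_+-O(\tau)\ge\tfrac\epsilon2\,\mathbb EC_{uv}^2-O(\tau)
$$
to the expected number of good queries minus bad queries. Here we used $\mathbb EC_{uv}=0$ and $|C_{uv}|\le1$.

Such a block makes at most $B^2$ queries, respects the constraint, and has expected advantage at least $cB^2$. Repeating it on fresh nodes and applying Wald's identity gives $T-2\,\mathbb EN^{bad}\ge cT-O(B^2)$. ∎
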